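# False Discovery Rate Control for the Terminating-Random Experiments Selector: A Short Proof Without Martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the false discovery rate (FDR) control theorem for the Terminating-Random Experiments (T-Rex) selector of Machkour, Muma, and Palomar. One counting inequality compares the number of selected null variables with its estimator on every realization. If the average numbers of included nulls are treated as deterministic, as in the original proof, the theorem follows in a few lines. These averages are in fact random, so we also prove the theorem without that step, in the large-sample limit on which the original proof relies. An example shows that this limit cannot be omitted. Two of the original hypotheses are not needed. Another one, read as an exact identity, excludes active variables. We therefore also prove FDR control without it, for any number of active variables, as the number of dummies grows.

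## I. Introduction and Motivation

In genomics and signal processing, each selected variable may trigger a costly follow-up study. It is therefore important to bound the expected share of false selections, i.e., the false discovery rate (FDR) [1]. The *T-Rex* selector of Machkour, Muma, and Palomar [2] pursues this goal by letting random dummies compete with the predictors in repeated runs of forward selection and then voting over the runs.

Optional stopping is an established route to FDR control [3], [4]. It applies in particular to a single set of synthetic nulls appended to an i.i.d. design [5]. The FDR control theorem [2, Theorem 1] takes this route through five lemmas, three corollaries, and a central limit theorem. Later extensions reuse that argument [6] or invoke its conclusion [7]–[9]. We know of no other proof.

In this work, we replace the martingale by a pathwise comparison. Our results are:

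1. Granting the deterministic limit that is used in [2], the false discovery proportion itself is asymptotically at most the target level (Corollary 1).
2. Without granting it, FDR control follows from assumptions A-1 and A-3 of [2] (Theorem 1).
3. Without A-3, FDR control holds for any number of non-collinear active variables as the number of dummies grows (Theorem 2).

The proof has two advantages over the original one:

1. It needs no filtration, stopping time, or hierarchical model.
2. It needs neither the stochastic dominance assumption A-2 nor the positivity condition of [2].

Two points of scope should be stated at the outset. First, the theorem printed in [2] mentions only the limit of many experiments, but its proof depends on [2, Corollary 2], in which the sample size $n$ tends to infinity. Theorem 1 takes both limits. At fixed $n$ the printed statement is false (Example 2). Second, A-3 is stated and used in [2] as an identity, but it is motivated as an approximation. The identity turns out to force all variables to be null. Theorem 1 covers the exact reading, and Theorem 2 covers a limit in which the approximation becomes exact.

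The probabilistic tools are classical. Rényi's representation [10] was applied to FDR control in [11]. Lemma 4 is the leave-one-out proof of the Benjamini–Hochberg theorem (see [12], [13]), written for a Poisson process. A Gaussian limit of forward selection paths related to Lemma 2 appears in [7].

*Notation:* We write $a\vee b=\max\{a,b\}$ and $0/0=0$. The Euclidean and spectral norms are denoted by $\|\cdot\|$. Numbered statements of [2] refer to its arXiv version and supplement.

*Organization:* Section II recalls the method and its assumptions. Section III presents the main results, Section IV gives two examples, and Section V concludes. Technical proofs are in Appendix A.

## II. The T-Rex Selector

### A. Model and Forward Variable Selection

Let $\boldsymbol y=\boldsymbol X\boldsymbol\beta+\boldsymbol\epsilon$. The $n$ rows of $\boldsymbol X$ are i.i.d. copies of $(X_1,\dots,X_p)$, and $\boldsymbol\epsilon\sim\mathcal N(\boldsymbol 0,\sigma^2\boldsymbol I)$, $\sigma>0$, is independent of $\boldsymbol X$. The $p_1$ *actives* form the set $\mathcal A=\{j:\beta_j\ne0\}$. The remaining $p_0$ variables are the *nulls* and form the set $\mathcal Z$. Limits in $n$ keep $\boldsymbol\beta$, $\sigma$, and the law of a row fixed.

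Forward selection includes one variable per step and drops none. The included variable maximizes, over all columns, the absolute inner product with the current residual. That residual is $\boldsymbol y$ minus a linear combination of the previously included columns. Both *LARS* [14] and orthogonal matching pursuit have this form.

### B. The T-Rex Selector: Methodology

Fix integers $1\le T\le L$ and a target level $\alpha\in[0,1]$.

*Step 1:* For $k=1,\dots,K$, append $L$ fresh dummy columns with i.i.d. $\mathcal N(0,1)$ entries to $\boldsymbol X$.

*Step 2:* Run forward selection until $T$ dummies are included. Let $\mathcal C_k(t)$ be the set of original variables included before the $t$th dummy.

*Step 3:* Select the set $\widehat{\mathcal A}(v)$ given by the following definitions.

**Definition 1** (Relative occurrence). Put $\Phi_0(j)=0$ and, for $1\le t\le T$,
$$
\Phi_t(j)=\frac1K\sum_{k=1}^K\mathbf 1\{j\in\mathcal C_k(t)\},\qquad \Delta_t(j)=\Phi_t(j)-\Phi_{t-1}(j)\ge0 .
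$$
For $\nu\in[\tfrac12,1]$, let $\widehat{\mathcal A}(\nu)=\{j:\Phi_T(j)>\nu\}$ and $\widehat{\mathcal A}^0(\nu)=\widehat{\mathcal A}(\nu)\cap\mathcal Z$. Their cardinalities are $R(\nu)$ and $V(\nu)$, respectively.

**Definition 2** (Estimator of $V$). Let $\widehat V(\nu)=a(\nu)+\widehat V'(\nu)$, where
$$
a(\nu)=\sum_{j\in\widehat{\mathcal A}(\nu)}\big(1-\Phi_T(j)\big),\qquad
\widehat V'(\nu)=\sum_{t=1}^T\frac{p-\sum_{q=1}^p\Phi_t(q)}{L-t+1}\cdot
\frac{\sum_{j\in\widehat{\mathcal A}(\nu)}\Delta_t(j)}{\sum_{j\in\widehat{\mathcal A}(1/2)}\Delta_t(j)} .
$$
This is [2, Definition 6] with the deflated relative occurrences written out.

**Definition 3** (Voting level, FDP, and FDR). Let
$$
v=\inf\big\{\nu\in[\tfrac12,1):\widehat V(\nu)\le\alpha\,(R(\nu)\vee1)\big\},
$$
with $v=1$ if this set is empty. Put $\mathrm{FDP}=V(v)/(R(v)\vee1)$ and $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$.

Since $\widehat{\mathcal A}(\nu)$ is a right-continuous step function of $\nu$, the infimum of a nonempty feasible set is attained. Also, $\widehat V(v)=0$ when nothing is selected. Hence, in all cases,
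$$
\widehat V(v)\le\alpha R(v).\tag{1}
$$

### C. General Assumptions and Problem Statement

The following quantities involve only the nulls:
$$
M_t=\sum_{j\in\mathcal Z}\Phi_t(j),\quad d_t=M_t-M_{t-1},\quad c_t=\frac{p_0-M_t}{L-t+1},\quad
w_t(\nu)=\frac{\sum_{j\in\widehat{\mathcal A}^0(\nu)}\Delta_t(j)}{\sum_{j\in\widehat{\mathcal A}^0(1/2)}\Delta_t(j)}\in[0,1].
$$
In this notation, the assumptions of [2] read as follows.

**A-1.** All $X_j$ have mean zero and variance one. The nulls are mutually independent and independent of the actives.

**A-2.** Each $V(\nu)$ is stochastically dominated by the number of nulls that precede the $T$th dummy in a uniformly random ordering of $p_0$ nulls and $L$ dummies.

**A-3.** For sufficiently large $T\le L$ and all $\nu\in[\tfrac12,1)$, it holds that $\widehat V'(\nu)=\sum_t w_t(\nu)c_t$. Equivalently,
$$
\widehat V(\nu)=a(\nu)+\sum_{t=1}^T w_t(\nu)\,c_t.\tag{2}
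$$

The assertion of [2, Theorem 1] is that these assumptions and $\widehat V'(v)>0$ imply $\mathrm{FDR}\le\alpha$ as $K\to\infty$.

## III. Main Results

### A. The Counting Inequality

The basis of the proof is a bound on $V$ that has the same form as (2).

**Lemma 1.** *On every realization and for every $\nu$,*
$$
V(\nu)\le a(\nu)+\sum_{t=1}^T w_t(\nu)\,d_t.\tag{3}
$$

*Proof.* Sum the identity $1=(1-\Phi_T(j))+\sum_t\Delta_t(j)$ over $j\in\widehat{\mathcal A}^0(\nu)$. The first terms add up to at most $a(\nu)$. The denominator of $w_t(\nu)$ is at most $d_t$, so its numerator is at most $w_t(\nu)d_t$. ∎

In words: *to compare $V$ with $\widehat V$, it suffices to compare $d_t$ with $c_t$.*

The proofs of Lemma 2 and Theorem 1 in [2] use the premise
$$
M_t\to\frac{t\,p_0}{L+1}\quad\text{in probability as }K\to\infty,\qquad t=1,\dots,T.\tag{4}
$$
With this premise, Lemma 1 replaces the entire martingale argument.

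**Corollary 1.** *If (2) and (4) hold, then $\mathbb E[(\mathrm{FDP}-\alpha)\vee0]\to0$ as $K\to\infty$, for any $n$ and $p$. In particular, $\limsup_K\mathrm{FDR}\le\alpha$.*

*Proof.* By (1)–(3), $\mathrm{FDP}\le\alpha+\sum_t|d_t-c_t|$. By (4), the bounded variables $d_t$ and $c_t$ both tend to $p_0/(L+1)$ in probability. ∎

### B. FDR Control

The premise (4) does not follow from A-1 to A-3, because all experiments share the same data (Example 1). We now dispense with it. The next lemma gives the correct limit.

Let $\tau_j$, $j\in\mathcal Z$, be i.i.d. standard exponential variables. Let $\theta_1<\dots<\theta_L$ be the order statistics of $L$ further such variables, and let $\theta_0=0$. Write $\mathbb P_\theta$ and $\mathbb E_\theta$ for integration over the $\theta_t$ alone. The *limit array* is
$$
\Phi_t(j)=\mathbb P_\theta(\tau_j<\theta_t)\quad(j\in\mathcal Z),\qquad \Phi_t(q)=1\quad(q\in\mathcal A),\qquad 1\le t\le T.\tag{5}
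$$
Let $\mathrm{FDP}^\infty$ be the FDP computed from this array.

**Lemma 2.** *Assume A-1 and let $n,K\to\infty$.*

*(i) The relative occurrences of the nulls converge jointly in distribution to those in (5).*

*(ii) If $p_1=0$, or if the covariance matrix of the actives is nonsingular, then $\limsup\mathrm{FDR}\le\mathbb E[\mathrm{FDP}^\infty]$.*

*Proof.* See Appendix A. ∎

To compare $d_t$ with $c_t$ in the limit array, define
$$
N(x)=\sum_{j\in\mathcal Z}\mathbf 1\{\tau_j<x\},\qquad \Lambda(x)=\sum_{j\in\mathcal Z}\min\{\tau_j,x\},\qquad C_t=c_1+\dots+c_t .
$$
Rényi's representation [10] states that the successive gaps of $m$ ordered i.i.d. standard exponential variables, starting from zero, are independent exponentials with rates $m,m-1,\dots,1$. Let $\tau_{(r)}$ be the $r$th smallest $\tau_j$, with $\tau_{(0)}=0$. Then
$$
\Gamma_r:=\Lambda(\tau_{(r)})=\sum_{i=1}^r(p_0-i+1)(\tau_{(i)}-\tau_{(i-1)}),\qquad 1\le r\le p_0,
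$$
are the first $p_0$ points of a unit-rate Poisson process $\Gamma_1<\Gamma_2<\cdots$. Put $\Gamma_0=0$.

**Lemma 3.** *In the limit array, $w_t(\nu)$ is nonincreasing in $t$, and*
$$
M_t=\mathbb E_\theta N(\theta_t),\qquad C_t=\mathbb E_\theta\Lambda(\theta_t).
$$

*Proof.* The increment $\Delta_t(j)$ is the probability that exactly $t-1$ of $L$ exponential variables fall below $\tau_j$:
$$
\Delta_t(j)=\binom L{t-1}e^{-L\tau_j}\rho_j^{\,t-1},\qquad \rho_j=e^{\tau_j}-1.\tag{6}
$$
If $V(\nu)=0$, all $w_t(\nu)$ vanish. Otherwise,
$$
\frac1{w_t(\nu)}-1=\frac{\sum_{j\in\widehat{\mathcal A}^0(1/2)\setminus\widehat{\mathcal A}^0(\nu)}e^{-L\tau_j}\rho_j^{\,t-1}}{\sum_{j\in\widehat{\mathcal A}^0(\nu)}e^{-L\tau_j}\rho_j^{\,t-1}} .
$$
Since $\Phi_T(j)$ decreases in $\tau_j$, every $\rho_j$ in the numerator exceeds every $\rho_j$ in the denominator. The ratio is therefore nondecreasing in $t$.

The formula for $M_t$ is immediate from (5). For $C_t$, note that an exponential variable $\xi$ of rate $\mu$ satisfies $\mathbb E\min\{\xi,b\}=\mathbb P(\xi\le b)/\mu$ for $b\ge0$. Apply this to $\xi=\theta_t-\theta_{t-1}$, given $\theta_{t-1}$:
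$$
\mathbb E_\theta\big[\min\{\tau_j,\theta_t\}-\min\{\tau_j,\theta_{t-1}\}\big]=\frac{1-\Phi_t(j)}{L-t+1}.
$$
Summing over $j\in\mathcal Z$ gives $c_t=\mathbb E_\theta[\Lambda(\theta_t)-\Lambda(\theta_{t-1})]$, which telescopes. ∎

**Lemma 4.** *Let $\alpha<1$ and $V^*=\max\{r\ge0:\Gamma_r\le\alpha(r+p_1)\}$. Then*
$$
\mathbb E\left[\frac{V^*}{(V^*+p_1)\vee1}\right]\le\alpha .
$$

*Proof.* See Appendix A. ∎

**Theorem 1** (FDR control). *Assume A-1 and A-3. For every $L$, every $T\le L$, and every $\alpha\in[0,1]$,*
$$
\limsup_{n,K\to\infty}\mathrm{FDR}\le\alpha .
$$

*Proof.* We may assume $p_0\ge1$ and $\alpha<1$.

We first show that A-3 forces $p_1=0$. Take a value of $T$ for which (2) holds. By Lemma 2(i), for large $n$ and $K$ there is positive probability that all nulls have $\frac12<\Phi_T(j)<\frac34$ and positive increments. On this event, (2) at $\nu=\frac12$ reads
$$
\sum_{t=1}^T\sum_{q\in\mathcal A}\frac{1-\Phi_t(q)}{L-t+1}=0 .
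$$
Thus $\Phi_1(q)=1$ for all actives, and so $\widehat V'(\frac34)\ge c_1p_1/p$ with $c_1>0$. But (2) at $\nu=\frac34$ gives $\widehat V'(\frac34)=0$. Hence $p_1=0$.

Now let $T$ be arbitrary and consider the limit array. It satisfies (2) because $p_1=0$. Put $W=\min_{1\le r\le p_0}\Gamma_r/r$. Then $\Lambda(x)\ge\Gamma_{N(x)}\ge WN(x)$ for all $x\ge0$, so Lemma 3 gives $C_t\ge WM_t$. Summation by parts, with $w_t=w_t(\nu)$ and $w_{T+1}=0$, yields
$$
\sum_{t=1}^Tw_t(c_t-Wd_t)=\sum_{t=1}^T(w_t-w_{t+1})(C_t-WM_t)\ge0 .
$$
By (2) and (3), it follows that $\widehat V(\nu)\ge\min\{1,W\}\,V(\nu)$ for every $\nu$. By (1) and $R=V$, a selection can occur only if $W\le\alpha$, which implies $V^*\ge1$. Lemmas 2(ii) and 4 now give
$$
\limsup_{n,K\to\infty}\mathrm{FDR}\le\mathbb E[\mathrm{FDP}^\infty]\le\mathbb P(V^*\ge1)\le\alpha .\qquad∎
$$

**Remark 1.** The proofs use only two properties of $\boldsymbol X$: the matrix $\boldsymbol X^\top\boldsymbol X/n$ converges to the covariance matrix of a row, and $\boldsymbol X$ annihilates the kernel of that covariance matrix. Both hold for almost every sequence of rows. Theorems 1 and 2 therefore remain true when the FDR is computed with $\boldsymbol X$ held fixed.

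### C. Extension to Active Variables

In the limit array, the actives affect only the term $t=1$ of $\widehat V'(\nu)$, where they add $p_1$ to the numerator and the denominator of $w_1(\nu)$. Hence, for every $p_1$,
$$
0\le\widehat V'(\nu)-\sum_{t=1}^Tw_t(\nu)c_t\le c_1\le\frac{p_0}L\le\frac{p_0}T.\tag{7}
$$
So A-3 becomes exact as $T\to\infty$, and already as $L\to\infty$. In this limit, the same lemmas give FDR control without assuming A-3.

**Theorem 2** (Many dummies). *Assume A-1 and that the covariance matrix of the actives is nonsingular. For every $\alpha\in[0,1]$,*
$$
\limsup_{L\to\infty}\ \max_{1\le T\le L}\ \limsup_{n,K\to\infty}\ \mathrm{FDR}\le\alpha .
$$

*Proof.* See Appendix A. ∎

## IV. Examples

Both examples have $p=p_0=L=T=1$ and a fixed $n\ge2$. Then A-3 is trivial, and A-2 says that $\mathbb P(\Phi_1(1)>\frac12)\le\frac12$. Let $F$ be the distribution function of $|\mathcal N(0,1)|$, and let $\boldsymbol x$ be the only column of $\boldsymbol X$. As $K\to\infty$,
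$$
\Phi_1(1)\to U:=F\big(|\boldsymbol x^\top\boldsymbol\epsilon|/\|\boldsymbol\epsilon\|\big)\quad\text{almost surely}.
$$
If $U>\frac12$, the limiting estimators are $\widehat V'(\frac12)=1-U>0$ and $\widehat V(\frac12)=2(1-U)$.

**Example 1** (The premise (4) fails). Let $X_1\sim\mathcal N(0,1)$. Then $U$ is uniform on $[0,1]$ for every $n$, and A-1 to A-3 hold. However, $M_1$ tends to $U$ rather than to the constant $\frac12$.

**Example 2** (The limit $n\to\infty$ cannot be omitted). Let $X_1$ take each of the values $\pm\delta^{-1/2}$ with probability $\delta/2$, and let it be zero otherwise. Then A-1 holds. So does A-2 if $n\delta\le\frac12$, because a zero column never precedes the dummy.

With probability $\delta(1-\delta)^{n-1}$, the column $\boldsymbol x$ has exactly one nonzero entry, located where $|\epsilon_i|$ is largest. In that case $U\ge F((n\delta)^{-1/2})$, and hence $2(1-U)\le4e^{-1/(2n\delta)}$. For $\alpha=\delta^2$ and small $\delta$, the null is then selected, so
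$$
\liminf_{K\to\infty}\mathrm{FDR}\ge\delta(1-\delta)^{n-1}>\alpha .
$$
This example standardizes the predictor in the population, as A-1 does. It does not address implementations that also rescale the columns in the sample.

## V. Conclusion

The FDR control theorem of the *T-Rex* selector was reduced to a comparison of the sequences $c_t$ and $d_t$. Under the premise of the original proof, they have the same limit. In the actual large-sample limit, their partial sums average two functions whose ratio is controlled by a Poisson process. Like the original theorem, our results concern values of $T$ and $L$ that do not depend on the data. They do not settle whether A-3 can be dropped at fixed $L$ when actives are present.

## Appendix A: Proofs

### A. Proof of Lemma 2

(i) Consider one experiment with enlarged matrix $\widetilde{\boldsymbol X}$, and pad $\boldsymbol\beta$ with zeros. Let $\boldsymbol\Sigma$ be the covariance matrix of a row of $\widetilde{\boldsymbol X}$. By A-1, it is block diagonal, with an identity block for the nulls and dummies. Put
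$$
\boldsymbol G=\widetilde{\boldsymbol X}^\top\widetilde{\boldsymbol X}/n,\qquad \eta=\|\boldsymbol G-\boldsymbol\Sigma\|,\qquad \boldsymbol z=\widetilde{\boldsymbol X}^\top\boldsymbol\epsilon/\sqrt n .
$$
The law of large numbers gives $\eta\to0$. Given $\widetilde{\boldsymbol X}$, we have $\boldsymbol z\sim\mathcal N(\boldsymbol 0,\sigma^2\boldsymbol G)$. So $\boldsymbol z$ is bounded in probability, and its null and dummy coordinates are asymptotically i.i.d. $\mathcal N(0,\sigma^2)$.

Take any step that includes a null or dummy $j$, with residual $\boldsymbol r=\boldsymbol y-\widetilde{\boldsymbol X}\hat{\boldsymbol\beta}$. Put $\boldsymbol g=\widetilde{\boldsymbol X}^\top\boldsymbol r/\sqrt n$, and let $\boldsymbol h$ be the orthogonal projection of $\sqrt n(\boldsymbol\beta-\hat{\boldsymbol\beta})$ onto the range of $\boldsymbol\Sigma$. Vectors in the kernel of $\boldsymbol\Sigma$ are supported on $\mathcal A$ and almost surely annihilated by $\widetilde{\boldsymbol X}$. Hence $\boldsymbol g=\boldsymbol z+\boldsymbol G\boldsymbol h$. For every null or dummy $i$ not included earlier, we have $(\boldsymbol\Sigma\boldsymbol h)_i=h_i=0$, and therefore
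$$
|g_i-z_i|\le\eta\|\boldsymbol h\|.\tag{A.1}
$$
The selection rule gives $\|\boldsymbol g\|\le\sqrt{p+L}\,|g_j|$. Using (A.1) for $i=j$, we obtain
$$
\|\boldsymbol h\|\le\kappa\|\boldsymbol\Sigma\boldsymbol h\|\le\kappa\big(\|\boldsymbol g\|+\|\boldsymbol z\|+\eta\|\boldsymbol h\|\big)\le\kappa'\big(\|\boldsymbol z\|+\eta\|\boldsymbol h\|\big),
$$
where $\kappa$ and $\kappa'$ depend only on $\boldsymbol\Sigma$. Once $\eta\le1/(2\kappa')$, this gives $\|\boldsymbol h\|\le2\kappa'\|\boldsymbol z\|$ at all such steps. The errors in (A.1) thus vanish in probability, and the limiting $|z_i|$ have no ties. With probability tending to one, nulls and dummies are therefore included in decreasing order of $|z_i|$.

With $F$ as in Section IV, this is the increasing order of
$$
\tau_i^{(n)}=-\log F\big(|\widetilde{\boldsymbol x}_i^\top\boldsymbol\epsilon|/\|\boldsymbol\epsilon\|\big).
$$
For the nulls, these variables converge jointly in distribution to $(\tau_j)$. For the dummies, they are exactly i.i.d. standard exponential given $(\boldsymbol X,\boldsymbol y)$. Hence, for $j\in\mathcal Z$, the probability $\pi_t(j)=\mathbb P(j\in\mathcal C_1(t)\mid\boldsymbol X,\boldsymbol y)$ satisfies
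$$
\mathbb E\big|\pi_t(j)-\mathbb P_\theta(\tau_j^{(n)}<\theta_t)\big|\to0 .
$$
The experiments are i.i.d. given the data, so $\mathbb E|\Phi_t(j)-\pi_t(j)|\le K^{-1/2}$. This proves (i).

(ii) Now $\boldsymbol\Sigma$ is nonsingular. An active $q$ that is still missing when the first dummy enters would have $h_q=\sqrt n\beta_q$. By the bound on $\|\boldsymbol h\|$, this has vanishing probability. So the whole array converges in distribution to (5).

Almost surely, the nulls in (5) have positive increments and distinct values $\Phi_T(j)\notin\{\frac12,1\}$. Near such an array, the sets $\widehat{\mathcal A}(\nu)$ that contain a null stay the same. They consist of all actives and the $r$ leading nulls, $1\le r\le V(\frac12)$. The estimator $\widehat V$ of each such set is continuous in the array, so a set that violates (1) also violates it nearby. The FDP equals $r/(r+p_1)$ for the largest feasible $r$, or zero if there is none. It is therefore bounded and upper semicontinuous at almost every limit array, and the portmanteau theorem gives (ii). ∎

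### B. Proof of Lemma 4

Let $\Pi=\{\Gamma_1,\Gamma_2,\dots\}$. We use Mecke's formula [15, Theorem 4.1]: for measurable $f\ge0$,
$$
\mathbb E\sum_{x\in\Pi}f(x,\Pi)=\int_0^\infty\mathbb Ef(x,\Pi\cup\{x\})\,dx .
$$
Since $\Gamma_r/r\to1>\alpha$, the number $Q=V^*+p_1$ is finite. It is the largest integer $k$ with $p_1+|\Pi\cap[0,\alpha k]|\ge k$, and $V^*=|\Pi\cap[0,\alpha Q]|$.

Let $Q_x$ be the value of $Q$ after a point is added at $x\ge0$. Then $Q_x\le Q_0$ and $Q_0\ge1$. If $x\le\alpha Q_x$, then $k=Q_0$ is feasible for $\Pi\cup\{x\}$, so $Q_x=Q_0$. Consequently,
$$
\mathbb E\frac{V^*}{Q\vee1}=\int_0^\infty\mathbb E\frac{\mathbf 1\{x\le\alpha Q_x\}}{Q_x\vee1}\,dx\le\mathbb E\int_0^\infty\frac{\mathbf 1\{x\le\alpha Q_0\}}{Q_0}\,dx=\alpha .\qquad∎
$$

### C. Proof of Theorem 2

Assume $\alpha<1$, let $T=T(L)$ be arbitrary, and use the same $\tau_j$ for all $L$. By Lemma 2(ii), Lemma 4, and the reverse Fatou lemma, it suffices to show that
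$$
\limsup_{L\to\infty}\mathrm{FDP}^\infty\le\frac{V^*}{(V^*+p_1)\vee1}\quad\text{almost surely}.
$$
Since $r/(r+p_1)$ is nondecreasing in $r\ge1$, we only need to show that every value $r\ge1$ taken by $V(v)$ for infinitely many $L$ satisfies $r\le V^*$.

Restrict to those $L$. Let $j$ be the null with $\tau_j=\tau_{(r)}$, and put $u_i=1-e^{-\tau_i}$. Because
$$
\Phi_T(j)=\mathbb P(\mathrm{Bin}(L,u_j)<T)>\tfrac12,
$$
the law of large numbers gives $\liminf T/L\ge u_j$. So $t=\min\{T,\lceil Lu_j\rceil\}$ satisfies $t/L\to u_j$. For every unselected null $i$, we have $u_i>u_j$, and (6) yields
$$
\frac1L\log\frac{\Delta_t(i)}{\Delta_t(j)}\to u_j\log\frac{u_i}{u_j}+(1-u_j)\log\frac{1-u_i}{1-u_j}<0
$$
by strict concavity of the logarithm. Hence $w_t(v)\to1$.

The sample quantile $\theta_t$ tends to $\tau_j$ in probability, and $\Lambda$ is bounded and continuous. Lemma 3 thus gives $C_t\to\Lambda(\tau_j)=\Gamma_r$. By (1), (7), and the monotonicity of the weights,
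$$
\alpha(r+p_1)\ge\widehat V(v)\ge\sum_{s=1}^Tw_s(v)c_s\ge w_t(v)\,C_t\to\Gamma_r .
$$
Therefore $r\le V^*$. ∎
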